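# A zero-sequence primary control for almost global convergence of lightly loaded four-wire microgrids of any topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almost global stability certificates for meshed microgrids without a common clock rely on gains that are tuned to the network. We ask whether a single local controller can serve every network. We first show that a smooth, angle-symmetric control with frequency droop cannot, if it is exponentially stable on an isolated inverter: some ring of five inverters then has two stable loop-flow states, even at zero load. We then construct a deterministic, time-invariant controller with three real states that avoids this obstruction by means of a transient zero-sequence voltage. The model is a balanced four-wire microgrid with ideal voltage-source inverters and dynamic $R$–$L$ lines. The loads may be nonlinear and non-passive, and at least one is grounded. The controller knows only an upper bound on the time constants. For every connected network, and every positive load level below a network-dependent threshold, one balanced periodic orbit is exponentially stable and attracts almost every initial state. Its frequency is in general non-nominal, and there is no condition on the gains. For a fixed set of component types, the threshold decreases at most polynomially with the network size. For resistive networks, a smooth variant of the controller handles heavy loads under an explicit condition.

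## 1 Introduction

A microgrid is assembled from distributed energy resources (DER) whose designers do not know the network in which they will operate. Their primary control has to establish a common frequency and share the load using terminal measurements alone. With droop control, the frequency depends on the load, so the steady state is a periodic orbit that no DER knows in advance. A plug-and-play guarantee would say that this orbit is reached from almost every initial state, however the DERs are connected.

Jiang, Lagoa, Huang and Li [1] set out to obtain such a guarantee from local passivity. They argue that a shifted passive voltage controller makes the orbit globally attractive, independently of the topology and the line time constants, provided that the system has only one circular limit cycle. This proviso concerns the whole network and is left as an assumption. Jiang [2] later observed that a generator exporting power cannot be shifted passive, and proved local orbital stability using an additional consensus-like angle feedback. Other approaches leave the following gaps.

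1) Dispatchable virtual oscillator control (dVOC) is almost globally stable when the voltage gain is small compared with the algebraic connectivity [3]. The extensions to dynamic lines [4, 5] also need a uniform $L/R$ ratio, a nominal steady state and a network-dependent time-scale separation. Non-nominal steady states are treated in [6] for static lines.

2) Network-independent conditions exist for inverters in parallel [7], and for controls that are given an angle reference [8]. These do not cover meshed networks without a common reference.

3) Meshed oscillator networks have stable *twisted states*, in which the phase winds around a cycle and drives a loop flow [9, 10, 11]. In consensus problems, they can be removed by exchanging auxiliary variables [12], or by replacing the circle with a higher-dimensional sphere [13, 14]. The results on spheres rely on a gradient structure, which is lost for dynamic lines with different $R/X$ ratios.

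We borrow the idea of an extra dimension from [13, 14]. In a four-wire microgrid this dimension is physically present as the zero-sequence voltage. Each DER amplifies a nonnegative zero-sequence state at a rate that grows with the effort of its voltage regulator. Lines only move the resulting charge around, and loads alone remove it. The time average of the effort is therefore bounded by the load, along every solution with nonzero initial charge. This bound takes the place of the gradient structure, and passivity of the lines then gives synchronization. Our contributions are the following.

- One local controller gives almost global convergence to a balanced orbit on every connected four-wire network of Section 3, for all sufficiently light loads (Theorem 1). The admissible load depends on the network, but the controller does not. To our knowledge, no earlier deterministic, angle-symmetric control has this property.
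- A smooth, angle-symmetric control with droop cannot have this property if it is exponentially stable at no load. If it is exponentially stable at a given load, it fails on some network with that load at every DER (Theorem 2).
- On resistive networks, a smooth variant converges almost globally under an explicit condition on the impedance matrix. The condition permits heavy loads and arbitrarily large voltage gains (Proposition 1).

Section 2 gives the definitions and Section 3 the model. Section 4 derives the balance equations and proves the main result. Section 5 contains the impossibility result, Section 6 the resistive example, and Section 7 the conclusion.

**Notation.** The imaginary unit is $j$, and $\langle u,v\rangle=\Re\{u^*v\}$. We write $s^+=\max(s,0)$ and $s^-=\max(-s,0)$. A vector of ones is $\mathbf 1$. A superscript $0$ marks zero-sequence quantities. The letters $C$ and $c$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend on the network and the gains, but not on the load level $\delta$ or on the solution. "Eventually" means after a time that may depend on both. Differential inequalities hold almost everywhere.

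## 2 Preliminaries

### 2.1 Angle symmetry and almost global stability

A system has *angle symmetry* if solutions are mapped to solutions by multiplying all $\alpha\beta$ quantities by $e^{j\phi}$ and leaving the zero-sequence quantities unchanged. Following [1], a *circular limit cycle* is an isolated periodic solution that moves along this symmetry at a constant frequency. It is *balanced* if its zero-sequence quantities vanish.

**Definition 1.** A circular limit cycle is *almost globally stable* if its orbit is locally exponentially stable and attracts all initial states outside a set of Lebesgue measure zero.

The exceptional set is needed in our model because the de-energized state is an equilibrium.

### 2.2 Time averages

Let $\operatorname{av}(f)=\limsup_{t\to\infty}t^{-1}\int_0^t f(s)\,ds$. Integration gives two facts.

- If $u\ge0$ and $\dot u\le-cu+f$ eventually, then $c\operatorname{av}(u)\le\operatorname{av}(f)$.
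- If $u>0$ is bounded and $\frac{d}{dt}\log u\ge f$ eventually, then $\operatorname{av}(f)\le0$.

We use the second fact as in the competitive exclusion arguments of population dynamics [16].

## 3 Model of the four-wire microgrid with DER control

The buses and lines form a connected graph. The buses $k=1,\dots,n$ are DER terminals, and the coupling impedance of a DER counts as a line. Loads may be placed at any bus. All components are balanced, so each has separate equations for the complex $\alpha\beta$ component and the real zero-sequence component. A number $T>0$ bounds the time constants.

### 3.1 $R$–$L$ lines

A line $e$ with voltage drop $(U_e,U_e^0)$ satisfies

$$L_e\dot I_e=-R_eI_e+U_e,\qquad L_e^0\dot I_e^0=-R_e^0I_e^0+U_e^0. \tag{1}$$

**Assumption 1.** All line parameters are positive, $\tau_e=L_e/R_e<T$, and $L_e^0/R_e^0<T$.

### 3.2 Loads

A load $l$ at a bus with voltage $(U_l,U_l^0)$ draws the currents $\delta\,\mathbf c_l\chi_l$ and $\delta\,\mathbf c_l^0\chi_l^0$, where $\delta>0$ is the *load level* and

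$$\dot\chi_l=\mathbf A_l\chi_l+\mathbf b_l\Upsilon_l(U_l),\qquad \dot\chi_l^0=\mathbf A_l^0\chi_l^0+\mathbf b_l^0U_l^0. \tag{2}$$

The state $\chi_l$ is a complex vector and $\chi_l^0$ is a real vector. An ungrounded load has no state $\chi_l^0$.

**Assumption 2.**

i) The matrices $\mathbf A_l$ and $\mathbf A_l^0+T^{-1}\mathbf I$ are Hurwitz.

ii) Each $\Upsilon_l:\mathbb C\to\mathbb C$ is globally Lipschitz, linear near $0$ and $C^2$ near the unit circle, and $\Upsilon_l(e^{j\phi}U)=e^{j\phi}\Upsilon_l(U)$.

iii) The zero-sequence DC conductances $-\mathbf c_l^0(\mathbf A_l^0)^{-1}\mathbf b_l^0$ are nonnegative, and their sum $G^0$ is positive.

The class contains series $R$–$L$ loads, shunt capacitors with series resistance and inductance, and filtered constant-power loads that revert to constant impedance at low voltage. Passivity is not required. One grounded $R$–$L$ load makes $G^0$ positive.

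### 3.3 DER generators

As in [3, 4], each inverter is a controllable voltage source. It measures its output current $(i_k,i_k^0)$ and sets its terminal voltage $(V_k,W_k)$. The controller states are $E_k\in\mathbb C$ and $q_k\ge0$.

I. The *$\alpha\beta$ oscillator*:

$$V_k=E_k-r_ki_k,\qquad \dot E_k=(j\omega_0+\mu_k)V_k+(V_k-E_k)/T. \tag{3}$$

II. The *zero-sequence loop*:

$$W_k=q_k-r_ki_k^0,\qquad \dot q_k=\gamma_kW_k^++(W_k^+-q_k)/T. \tag{4}$$

III. The *voltage regulator*:

$$\mu_k=\alpha\,[\sigma(W_k)-\psi(|V_k|^2)],\qquad \gamma_k=\kappa(\mu_k^+)^2, \tag{5}$$

where $\sigma(W)=(1-W^2)^+$ and $\psi(s)=(2s-1)^+$.

The nominal frequency $\omega_0$ and the gains $\alpha,\kappa,r_1,\dots,r_n$ are arbitrary positive numbers. We call $\mu_k^+$ the *effort* of DER $k$. Note that $\gamma_k\le\kappa\alpha^2$, and that $\gamma_k=0$ when $|W_k|\ge1$. Since

$$\dot q_k\ge-q_k/T, \tag{6}$$

the constraint $q_k\ge0$ is preserved. In terminal quantities, the controller reads

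$$\dot V_k=j\omega_0V_k+p_k-r_k\Big(\frac{d i_k}{dt}+\frac{i_k}{T}\Big),\qquad \dot W_k=p_k^0-r_k\Big(\frac{d i_k^0}{dt}+\frac{i_k^0}{T}\Big), \tag{7}$$

with the source terms

$$p_k=\mu_kV_k,\qquad p_k^0=\gamma_kW_k^++W_k^-/T\ \ge0.$$

For $W_k=0$ and $|V_k|$ near one, this is dVOC with a virtual resistance. Tying the droop gain to that resistance is known from power-synchronization control [15]. On a balanced cycle of frequency $\omega$ with $|V_k|^2>\frac12$, put $P_k+jQ_k=V_ki_k^*$. Then (7) gives the droop laws

$$\omega-\omega_0=-r_k\frac{\omega P_k-Q_k/T}{|V_k|^2},\qquad 2\alpha(1-|V_k|^2)=r_k\frac{\omega Q_k+P_k/T}{|V_k|^2}. \tag{8}$$

For $\omega T\gg1$, these are close to the usual $P$–$\omega$ and $Q$–$V$ laws.

### 3.4 Interconnection constraints

Let $\mathbf M$ be the incidence matrix of the lines, and let $\mathbf M_2$ consist of its rows at the buses without a DER. Differentiate Kirchhoff's current law (KCL) at these buses and substitute (1) and (2). Their voltages enter through the grounded Laplacian $\mathbf M_2\operatorname{diag}(L_e^{-1})\mathbf M_2^{\mathsf T}\succ0$, and through load terms with Lipschitz constant $O(\delta)$. For small $\delta$, the contraction principle determines these voltages as Lipschitz functions of the DER voltages, line currents and load states. The same holds in the zero sequence. The closed loop is therefore a locally Lipschitz ODE with angle symmetry.

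Route each load current along a fixed path from a DER, and subtract these currents from $I$. The remainder $\iota$ lies in the fixed subspace defined by $\mathbf M_2\iota=0$. Define

$$\hat r=\Big(\sum_kr_k^{-1}\Big)^{-1},\qquad a_k=\hat r/r_k,\qquad \bar u=\sum_ka_ku_k.$$

A bar always denotes this weighted mean. We use the $\alpha\beta$ coordinates $z=(\bar V,y,\chi)$, where $y=(V-\bar V\mathbf 1,\iota)$.

At $\delta=0$, the DER currents sum to zero, and a common shift of all bus voltages does not affect the lines. Hence

$$\begin{aligned}
\dot{\bar V}&=j\omega_0\bar V+\bar p+\delta f_1,\\
\dot y&=\mathbf Fy+(p-\bar p\mathbf 1,\,0)+\delta f_2,\\
\dot\chi_l&=\mathbf A_l\chi_l+\mathbf b_l\Upsilon_l(\bar V+\mathbf d_ly)+\delta f_{3,l},
\end{aligned} \tag{9}$$

with constant matrices $\mathbf F$ and $\mathbf d_l$. The remainder $f(z,\delta)$ satisfies $|f|\le C|z|$ and is linear for $|z|\le c$. It has a uniformly bounded derivative in $z$ where all bus voltages are near the unit circle.

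The zero-sequence coordinates $(\bar W,y^0,\chi^0)$ satisfy equations of the same form, with $\omega_0$ replaced by $0$, $\Upsilon_l$ by the identity, and $p$ by $p^0$. From now on, $\delta$ is small enough for each of the finitely many estimates that require it.

## 4 Energy and charge balance equations

### 4.1 Energy balance for the lines

Give $y$ the norm, and the associated inner product, defined by

$$|y|^2=\sum_ka_k|V_k-\bar V|^2+\frac{\hat r}{T}\sum_e(T-\tau_e)R_e|\iota_e|^2.$$

**Lemma 1.** There is a $\lambda>0$ such that $\langle y,\mathbf Fy\rangle\le-\lambda|y|^2$. The analogous statement holds in the zero sequence.

*Proof.* Take $\delta=0$ and $p=0$. The factor $1+T\frac{d}{dt}$ in (7) acts as a Popov multiplier. Indeed, by (1),

$$\langle U_e,\iota_e+T\dot\iota_e\rangle=\frac{|U_e|^2}{R_e}+(T-\tau_e)\Big(L_e|\dot\iota_e|^2+\frac{R_e}{2}\frac{d}{dt}|\iota_e|^2\Big).$$

By Tellegen's theorem, the left sides sum to $\sum_k\langle V_k-\bar V,\,i_k+T\,di_k/dt\rangle$. Since $a_kr_k=\hat r$, equation (7) gives

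$$\frac12\frac{d}{dt}|y|^2=-\frac{\hat r}{T}\sum_e\Big(\frac{|U_e|^2}{R_e}+(T-\tau_e)L_e|\dot\iota_e|^2\Big).$$

The drops $U_e$ bound $V-\bar V\mathbf 1$ because the graph is connected. Also, $R_e\iota_e=U_e-L_e\dot\iota_e$. So the sum is at least $c|y|^2$. ∎

### 4.2 Energy balance for the $\alpha\beta$ subsystem

Decrease $\lambda$ so that $\lambda\le2\alpha$ and so that $\operatorname{diag}(\mathbf A_l)$ contracts some Hermitian norm at rate $\lambda$. Scale this norm down until the map $(\bar V,y)\mapsto\operatorname{col}(\mathbf b_l\Upsilon_l(\bar V+\mathbf d_ly))$ has Lipschitz constant at most $\lambda/8$. Put $|z|^2=|\bar V|^2+|y|^2+|\chi|^2$. Then

$$\tfrac{d}{dt}|\chi|\le-\lambda|\chi|+\tfrac\lambda8(|\bar V|+|y|)+C\delta|z|. \tag{10}$$

By (5), we have $\mu_k|V_k|^2\le2\alpha(1-|V_k|^2)|V_k|^2\le2\alpha(1-|V_k|^2)$. Together with Lemma 1 and (10), this yields

$$\tfrac12\tfrac{d}{dt}|z|^2\le2\alpha-\tfrac\lambda2|z|^2. \tag{11}$$

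Thus $|z|\le C$ eventually.

Next we locate the periodic orbit. Let $\theta=\arg\bar V$ and $\chi_l^\circ=(j\omega_0\mathbf I-\mathbf A_l)^{-1}\mathbf b_l\Upsilon_l(1)$. Remove the angle symmetry by passing to

$$x=(x_1,x_2,x_3)=\big(|\bar V|-1,\ e^{-j\theta}y,\ e^{-j\theta}\chi-\chi^\circ\big).$$

**Lemma 2.** There is a balanced circular limit cycle, represented by a point $x_\delta$ with $|x_\delta|\le C\delta$. Whenever $|x|\le c$,

$$\tfrac{d}{dt}|x-x_\delta|\le-\tfrac\lambda4|x-x_\delta|+C\max_kW_k^2. \tag{12}$$

*Proof.* The set on which all zero-sequence states vanish is invariant. On it, $\dot x=X(x,\delta)$, with $|X(0,\delta)|\le C\delta$ and $\|\partial_xX-\mathbf J\|\le C(|x|+\delta)$ near $x=0$. Here $\mathbf J$ is the linearization at $x=0$, $\delta=0$.

Let $u$ be the voltage part of $x_2$. To first order, $\mu_k=-4\alpha(x_1+\Re u_k)$ and $\dot\theta=\omega_0$. So the first two rows of $\dot x=\mathbf Jx$ are

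$$\dot x_1=-4\alpha x_1,\qquad \dot x_2=(\mathbf F-j\omega_0\mathbf I)x_2-4\alpha(\Re u,0).$$

The third row contracts at rate $\lambda$ and is driven by $(x_1,x_2)$ with gain at most $\lambda/8$. Hence $\langle x,\mathbf Jx\rangle\le-\frac\lambda2|x|^2$.

It follows that $X$ is contracting at rate $\lambda/4$ on a ball $|x|\le c$. This ball is forward invariant for small $\delta$, so it contains exactly one equilibrium $x_\delta$, and $|x_\delta|\le C\delta$. At $x_\delta$, the frequency $\dot\theta=\omega_0+O(\delta)$ is constant. Finally, a nonzero $W_k$ changes $\mu_k$ by at most $\alpha W_k^2$, which gives (12). ∎

### 4.3 Energy and charge balance for the zero sequence

Put $\tilde\chi_l=\chi_l^0+(\mathbf A_l^0)^{-1}\mathbf b_l^0\bar W$, $\zeta=(y^0,\tilde\chi)$ and $g_0=\hat rG^0/T>0$. The pair $(\bar W,\zeta)$ determines all zero-sequence states. We call $\bar q$ the *charge*.

**Lemma 3.** For a suitable quadratic norm of $\zeta$,

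$$\bar q=\bar W+O\big(\delta(|\bar W|+|\zeta|)\big),\qquad \dot{\bar q}=\bar p^0-g_0\delta\bar W+O(\delta|\zeta|), \tag{13}$$

$$\tfrac{d}{dt}|\zeta|\le-c|\zeta|+C\bar p^0+C\delta|\bar W|, \tag{14}$$

$$\tfrac{d}{dt}(\bar W^2+|\zeta|^2)\le-c\delta(\bar W^2+|\zeta|^2)+C\sum_k\gamma_kW_k^2. \tag{15}$$

*Proof.* By KCL,

$$\sum_ki_k^0=\delta\sum_l\mathbf c_l^0\chi_l^0=\delta G^0\bar W+O(\delta|\tilde\chi|).$$

Since $\bar q=\bar W+\hat r\sum_ki_k^0$ and $\dot{\bar q}=\bar p^0-(\hat r/T)\sum_ki_k^0$, we obtain (13). Moreover $\dot\chi^0=O(|\zeta|+\delta|\bar W|)$, so

$$\dot{\bar W}=\bar p^0-g_0\delta\bar W+O(\delta|\zeta|+\delta^2|\bar W|),$$

$$\dot{\tilde\chi}_l=\mathbf A_l^0\tilde\chi_l+O\big(|y^0|+\bar p^0+\delta|\bar W|+\delta|\zeta|\big).$$

Take $|\zeta|^2=|y^0|^2+\varepsilon|\tilde\chi|^2$, with a Lyapunov norm for $\operatorname{diag}(\mathbf A_l^0)$ and a small constant $\varepsilon$. Because $p^0\ge0$, we have $\max_kp_k^0\le C\bar p^0$. Lemma 1 then gives (14).

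For small enough $\varepsilon$, Young's inequality also gives

$$\tfrac12\tfrac{d}{dt}(\bar W^2+|\zeta|^2)\le-\tfrac12g_0\delta\bar W^2-c|\zeta|^2+\sum_ka_kW_kp_k^0+T(\bar p^0)^2.$$

Now $(\bar p^0)^2\le\sum_ka_k(p_k^0)^2$, and

$$W_kp_k^0+T(p_k^0)^2=\gamma_k(1+T\gamma_k)(W_k^+)^2.$$

This proves (15). ∎

Since $\gamma_kW_k^2\le\kappa\alpha^2$, inequalities (11) and (15) show that all solutions exist and are bounded for $t\ge0$. The next lemma bounds the largest effort, $M=\max_k\mu_k^+$, by the load. It makes no assumption on the motion of the $\alpha\beta$ subsystem.

**Lemma 4.** Let $\bar q(0)>0$, and put $h=\bar p^0/\bar q$ and $\rho=|\zeta|/\bar q$. Eventually $\rho\le C$ and

$$|W_k/\bar q-1|\le C(\rho+\delta), \tag{16}$$

$$\tfrac{d}{dt}\log\bar q=h-g_0\delta+O\big(\delta(\rho+\delta)\big), \tag{17}$$

$$\dot\rho\le-c\rho+Ch+C\delta. \tag{18}$$

Moreover, $\operatorname{av}(\rho+M^2)\le C\delta$.

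*Proof.* View the zero-sequence lines and loads as a linear system with state $\xi=(\iota^0,\chi^0)$, driven by the sources $q_k$ behind the resistances $r_k$. For $\delta=0$ and $q=0$, the magnetic energy of the lines decays at a rate of at least $2\min_eR_e^0/L_e^0>2/T$. The loads follow in cascade, and their poles lie to the left of $-1/T$. So for small $\delta$, the transition matrix is bounded by $Ce^{-\beta t}$, for some constant $\beta>1/T$.

By (6), $0\le q_k(s)\le e^{(t-s)/T}q_k(t)$ for $s\le t$. Hence

$$|\xi(t)|\le Ce^{-\beta t}|\xi(0)|+C\int_0^te^{-\beta(t-s)}\bar q(s)\,ds\le Ce^{-\beta t}|\xi(0)|+C\bar q(t).$$

Also $\bar q(t)\ge\bar q(0)e^{-t/T}$, so the first term is eventually below $\bar q(t)$. Thus $|\bar W|+|\zeta|\le C\bar q$ eventually.

Now (16) and (17) follow from (13) and $|W_k-\bar W|\le C|\zeta|$. In particular,

$$\tfrac{d}{dt}\log\bar q\ge h-C\delta\ge-C\delta,$$

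which together with (14) gives (18).

Since $\bar q$ is bounded, $\operatorname{av}(h)\le C\delta$. By (18), $\operatorname{av}(\rho)\le C\delta$. Finally, $h\ge a_k\gamma_kW_k/\bar q$ for each $k$, and $\gamma_k$ is bounded. With (16), this gives $\kappa M^2\le C(h+\rho+\delta)$. ∎

### 4.4 Main result

**Theorem 1.** *Fix positive $T,\omega_0,\alpha,\kappa$. Consider any connected microgrid (1)–(5) that satisfies Assumptions 1 and 2, with any gains $r_k>0$ and with controller states $q_k\ge0$. There is a $\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$.*

*The microgrid has an almost globally stable, balanced circular limit cycle. On this cycle, the droop laws (8) hold, all bus voltages are within $O(\delta)$ of a common unit phasor, and all currents are $O(\delta)$.*

*If the lines, loads and gains $r_k$ come from a fixed finite set of types, there is an exponent $\nu$ such that one can take $\delta_0=N^{-\nu}$ for all microgrids with at most $N\ge2$ components.*

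*Proof.* We use the cycle of Lemma 2, which has the stated voltages and currents.

**Step 1: Local stability.** On the cycle, $\mu_k=O(\delta)$. So $\gamma_k\le C\delta^2$ in a neighborhood of the orbit. There, (15) makes the zero-sequence states decay exponentially. With (12), the orbit is locally exponentially stable.

The initial states with $\bar q(0)=0$ form a null set. Fix a solution with $\bar q(0)>0$, and consider times late enough that Lemma 4 applies and $|z|\le C$.

**Step 2: The solution comes close to synchrony.** The function $\sigma$ is Lipschitz and has compact support. So (16) implies $|\sigma(W_k)-\sigma(\bar q)|\le C(\rho+\delta)$. Define

$$m=\alpha\,[\sigma(\bar q)-\psi(|\bar V|^2)].$$

Then

$$|\mu_k-m|\le C(|y|+\rho+\delta). \tag{19}$$

The power that the regulators supply to $y$ in (9) is

$$\sum_ka_k\langle V_k-\bar V,\mu_kV_k\rangle=\frac14\sum_{k,k'}a_ka_{k'}\Big[(\mu_k+\mu_{k'})|V_k-V_{k'}|^2+(\mu_k-\mu_{k'})(|V_k|^2-|V_{k'}|^2)\Big].$$

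The first terms sum to at most $M|y|^2$. In the second terms, $\psi$ makes a nonpositive contribution because it is nondecreasing, and $\sigma$ contributes at most $C(\rho+\delta)|y|$. By Lemma 1,

$$\tfrac{d}{dt}|y|\le-(\lambda-M)|y|+C(\rho+\delta). \tag{20}$$

Since $|y|\le C$, this gives $\frac{d}{dt}|y|^2\le-\lambda|y|^2+C(M^2+\rho+\delta)$. Lemma 4 then yields

$$\operatorname{av}(M^2+\rho+|y|^2)\le C\delta.$$

Using (19), we find a late time $t_0$ at which $m\le C\sqrt\delta$, $|y|\le C\sqrt\delta$ and $\rho\le C\delta$.

**Step 3: It stays close.** Choose a large constant $K$, and then take $\delta$ small in terms of $K$. We claim that, for all $t\ge t_0$,

$$m<3K^2\sqrt\delta,\qquad |y|<K\sqrt\delta,\qquad \rho<K^5\delta. \tag{21}$$

These inequalities hold at $t_0$. Up to the first time at which one of them fails, (16) and (19) give

$$\tfrac12\le W_k/\bar q\le2,\qquad |\mu_k-m|\le K^2\sqrt\delta,\qquad M\le4K^2\sqrt\delta\le\lambda/2.$$

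In particular, all $W_k$ are positive, so

$$\tfrac12\min_k\gamma_k\le h\le2\kappa M^2\le CK^4\delta. \tag{22}$$

By (18), $\rho$ decreases near its bound in (21). By (20), so does $|y|$.

It remains to consider $m$. If $m\ge2K^2\sqrt\delta$, then every $\mu_k\ge K^2\sqrt\delta$, and so $h\ge\frac12\kappa K^4\delta$. By (17), $\bar q$ increases, and hence $\sigma(\bar q)$ does not increase. Next, (9) gives

$$\tfrac12\tfrac{d}{dt}|\bar V|^2=\sum_ka_k\mu_k\langle\bar V,V_k\rangle+O(\delta), \tag{23}$$

and $\langle\bar V,V_k\rangle\ge\frac14$ whenever $|\bar V|^2\ge\frac12$. In that range, $|\bar V|$ therefore increases. Outside it, $\psi$ vanishes. So $\psi(|\bar V|^2)$ does not decrease, and $m$ does not increase. This proves (21).

We now absorb $K$ into the constants. By (20), eventually $|y|\le C\delta$, and hence $|\mu_k-m|\le C\delta$.

We also need a lower bound on $m$. Suppose that $m\le-C_1\delta$, for a large constant $C_1$. Then all $\mu_k\le-C_1\delta/2$, so $h=0$ and $\bar q$ decreases by (17). Thus $\sigma(\bar q)$ does not decrease. Moreover, $m<0$ forces $|\bar V|^2>\frac12$, and (23) gives $\frac{d}{dt}|\bar V|^2\le-\delta$. Hence $\dot m\ge2\alpha\delta$. Altogether, eventually,

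$$-C\delta\le m\le C\sqrt\delta,\qquad |\mu_k-m|+|y|+\rho\le C\delta. \tag{24}$$

**Step 4: Two alternatives.** Put $s=|y|+|\chi|$. Since $|\mu_k|\le C\sqrt\delta$, equations (9), (10) and Lemma 1 give

$$\dot s\le-\tfrac{3\lambda}{4}s+\tfrac\lambda4|\bar V|,\qquad \Big|\tfrac{d}{dt}|\bar V|\Big|\le C\sqrt\delta\,(|\bar V|+s). \tag{25}$$

So once (24) holds, a solution in the cone $\mathcal K=\{s\le|\bar V|,\ \bar V\ne0\}$ stays there. If the solution does not enter $\mathcal K$ after that time, then $|\bar V|\le s$ and $\dot s\le-\lambda s/2$. In this case

$$\sup_{t\ge0}e^{\lambda t/2}|z(t)|<\infty. \tag{26}$$

**Step 5: Solutions in the cone converge.** In $\mathcal K$ we have $|z|\le C|\bar V|$. So (9) and (24) give $\frac{d}{dt}\log|\bar V|\ge m-C\delta$. Since $\bar V$ is bounded, $\operatorname{av}(m)\le C\delta$.

By (24), both $M\le m+C\delta$ and $M\le C\sqrt\delta$ hold. Thus (22) gives

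$$\operatorname{av}(h)\le C\sqrt\delta\operatorname{av}(M)\le C\delta^{3/2}.$$

Substituting into (17), we obtain

$$\limsup_{t\to\infty}t^{-1}\log\bar q(t)\le-g_0\delta+C\delta^{3/2}<0.$$

Since $|\bar W|+|\zeta|\le C\bar q$, all zero-sequence states tend to zero exponentially.

Now $\sigma(\bar q)\to1$, so (24) gives $|x_1|+|x_2|\le C\sqrt\delta$ eventually. Also $\dot\theta=\omega_0+O(\sqrt\delta)$. Hence $x_3$ obeys a stable linear equation with an input of size $O(\sqrt\delta)$. Therefore $|x|\le C\sqrt\delta$ eventually, and (12) implies $x\to x_\delta$.

**Step 6: The remaining solutions form a null set.** For small $|z|$, the loads are linear and $\psi=0$. Call the system obtained by using these linear loads and $\psi=0$ everywhere the *auxiliary system*. Its zero-sequence part is autonomous. Its $\alpha\beta$ part is linear in $z$, with coefficients $\mu_k(t)=\alpha\sigma(W_k(t))$.

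Let $\mathcal N$ be the Borel set of initial states whose auxiliary solution satisfies (26) and, eventually, the bound $|\mu_k|\le C\sqrt\delta$ of Step 4. For a fixed zero-sequence initial state, the section of $\mathcal N$ is empty or is a linear subspace.

Such a subspace is proper. Indeed, (25) also holds for the auxiliary system. A solution placed in $\mathcal K$ at a late time therefore decays no faster than $e^{-C\sqrt\delta\,t}$, and violates (26). By linearity, it extends back to time zero. Fubini's theorem now shows that $\mathcal N$ is null.

A solution of the true system in the second alternative of Step 4 lies in $\mathcal N$ at some integer time. The flow maps of a locally Lipschitz ODE have locally Lipschitz inverses. So the initial states of these solutions form a null set, and the cycle is almost globally stable.

**Step 7: Dependence on size.** Fix a finite set of types. Then $a_k$, $\hat r$ and $g_0$ are at least of order $1/N$. The matrices describing the lines, loads and routing have bounded entries and dimension $O(N)$. Summing voltage drops along paths bounds the inverse grounded Laplacians, and the constant $1/\lambda$ in Lemma 1, by powers of $N$. The numbers $T-\tau_e$, their zero-sequence analogues and $\beta-1/T$ are bounded below.

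Every other constant above, including $K$ and each upper bound imposed on $\delta$, is obtained from these data by a fixed number of sums, products, quotients and roots. Hence $\delta_0$ can be taken to be a fixed negative power of $N$. ∎

We add two remarks on the result.

**Remark 1.** From its $\alpha\beta$ steady state, a DER cannot tell whether it is feeding a load or the losses of a loop flow. The zero-sequence loop separates the two, because a loop flow calls for effort but removes no charge. The loop is silent in steady state. Its voltage scale is also free: replacing $\sigma(W)$ by $\sigma(W/W_*)$, for any $W_*>0$, only rescales the zero-sequence states.

**Remark 2.** The charge decays at a rate of order $\delta$, so recovery is slow at light load, and the voltage may be depressed in the meantime. At $\delta=0$, there is a continuum of synchronous states, and the balanced orbit is not asymptotically stable. The model excludes inner control loops, current limits, unbalanced loads and low-impedance grounding transformers. We have not computed $\nu$.

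## 5 Limits on the design of the DER control

Theorem 1 has two evident costs: exponential stability is lost at zero load, and $\delta_0$ depends on the network. We now show that a smooth design can avoid neither while remaining exponentially stable.

A *unit* is a DER together with its local load, if it has one. We allow any finite-dimensional model with angle symmetry,

$$\dot{\mathbf x}=\Phi(\mathbf x,i,i^0),\qquad (V,W)=\Psi(\mathbf x,i,i^0),$$

where $(i,i^0)$ is the current delivered to the lines. The state may include filters, inner loops, a swing equation and zero-sequence controls. For a three-wire unit, omit $W$ and $i^0$.

**Assumption 3.** The isolated unit has an exponentially stable circular limit cycle, with nonzero voltage $V$ and frequency $\omega_*>0$. The maps $\Phi$ and $\Psi$ are smooth near this cycle. If a small admittance $i=YV$ is connected, the frequency becomes $\omega_*+\Re\{DY\}+O(|Y|^2)$, with $D\ne0$.

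The last condition says that the frequency droops with some combination of active and reactive power.

**Theorem 2.** *Let Assumption 3 hold. Connect five identical units in a ring by lines with parameters $(R,L,R^0,L^0)/\epsilon$, where $\Im\{D/(R+j\omega_*L)\}\ne0$. This excludes at most one ratio $L/R$. For all small $\epsilon>0$, the ring has at least two exponentially stable circular limit cycles. In particular, none of its circular limit cycles attracts almost every initial state.*

*Proof.* We use the standard weak-coupling reduction [9, 18]. Take the line currents divided by $\epsilon$ as states. The equations are then smooth at $\epsilon=0$. At that value, the units are uncoupled and the line states are stable filters of their voltages. So the five cycles give an attracting, normally hyperbolic invariant five-torus.

By Fenichel's theorem [17], such a torus persists for small $\epsilon$, is locally unique, and depends on $\epsilon$ with any prescribed finite smoothness. By uniqueness, it inherits the angle symmetry.

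Use the asymptotic phases $\theta_k$ of the isolated units as coordinates on the torus. On the isolated cycle, symmetry makes the first-order response of $\dot\theta_k$ to $i_k$ a fixed real-linear function of $i_k/V_k$. Comparison with Assumption 3 identifies this function as $\Re\{Di_k/V_k\}$. The voltage $W$ is constant on the cycle and equal for all units, so $i_k^0=O(\epsilon^2)$. Writing $D/(R+j\omega_*L)=u+jv$, we obtain

$$\dot\theta_k=\omega_*+\epsilon\sum_{k'=k\pm1}H(\theta_{k'}-\theta_k)+O(\epsilon^2),\qquad H(\phi)=u(1-\cos\phi)+v\sin\phi.$$

The remainder is $O(\epsilon^2)$ in $C^1$ and depends only on phase differences.

Consider the first-order equations for these differences, in the time $\epsilon t$. For $\phi\in\{\pm2\pi/5,\pm4\pi/5\}$, the twisted state $\theta_{k+1}-\theta_k=\phi$ is an equilibrium. Its Jacobian is circulant, and the eigenvalues have real parts

$$-2v\cos\phi\,\big(1-\cos(2\pi l/5)\big),\qquad l=1,\dots,4.$$

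If $v>0$, the states with $\phi=\pm2\pi/5$ are hyperbolic sinks. If $v<0$, those with $\phi=\pm4\pi/5$ are. Both sinks persist for small $\epsilon$. They give circular limit cycles, which are exponentially stable because the torus is normally attracting. ∎

For integer $1/\epsilon$, each line of the ring is a chain of $1/\epsilon$ identical lines. So the counterexample needs only one line type. It has three consequences.

1) Suppose that an unloaded DER satisfies Assumption 3. Both stable cycles persist when small impedance loads are added. So on one fixed network, the conclusion of Theorem 1 fails at every sufficiently small load. This applies to droop control, virtual synchronous machines, dVOC and the controller of [1], under every tuning for which Assumption 3 holds. In particular, no choice of such local parameters can guarantee the uniqueness hypothesis of [1] on all topologies.

2) Suppose that a DER with a given load satisfies Assumption 3. Then almost global stability fails on a ring with that load at every DER. Equal loads need no line flows, so the failure is not caused by a lack of transfer capacity.

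3) The second consequence also holds for our controller at any fixed small load, although (4) is only Lipschitz. Theorem 2 applies to the balanced subsystem, which is smooth near the cycle and has $D\ne0$ by (8). For small $\epsilon$, the two cycles have $\gamma_k=O(\delta^2)$, and the coupling does not destroy the strict decay in (15). So they are stable in the full system. The threshold $\delta_0$ in Theorem 1 therefore cannot be uniform over all networks.

## 6 Analytical example: resistive networks under heavy load

The proof of Theorem 1 treats the load as a small parameter. On resistive networks, the same mechanism can be analyzed without doing so.

Let the lines and the grounded loads be resistors, equal in all sequences, with at least one load. Eliminating the buses without a DER gives $i=\mathbf YV$ and $i^0=\mathbf YW$. Here $\mathbf Y\succ0$ is irreducible, with nonpositive off-diagonal entries and nonnegative row sums. The impedance matrix $\mathbf Z=\mathbf Y^{-1}$ has positive entries. Denote the largest and smallest of them by $Z_{\max}$ and $Z_{\min}$.

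With a parameter $0<\vartheta<1$ and normalized time, consider the smooth controller

$$\dot V_k=(j\omega_0+\mu_k)V_k-i_k,\qquad \dot W_k=\vartheta\mu_kW_k-i_k^0,\qquad \mu_k=\alpha(1-|V_k|^2-\vartheta W_k^2). \tag{27}$$

Its state space is restricted by $W_k\ge0$, a condition that the flow preserves.

**Proposition 1.** *Let $\alpha>\lambda_{\min}(\mathbf Y)$ and*

$$\frac{Z_{\max}-Z_{\min}}{Z_{\max}+Z_{\min}}<\vartheta. \tag{28}$$

*Then almost every solution of (27) with $W(0)\ge0$ converges to one balanced circular orbit, on which all DERs are in phase.*

*Proof.* In the frame rotating at $\omega_0$, (27) is the gradient flow of the coercive polynomial

$$\tfrac12(V^*\mathbf YV+W^{\mathsf T}\mathbf YW)+\frac{1}{4\alpha}\sum_k\mu_k^2.$$

By the Łojasiewicz theorem [20], each solution converges to an equilibrium. With $\mathbf D=\operatorname{diag}(\mu_k)$ at this equilibrium, we have $\mathbf{ZD}V=V$ and $\vartheta\,\mathbf{ZD}W=W$.

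We first show that $\mathbf D\succeq0$. Take an index $k$ that maximizes $|V_k|^2+\vartheta W_k^2$. The sign pattern of $\mathbf Y$ gives

$$\mu_k(|V_k|^2+\vartheta^2W_k^2)=\langle V_k,(\mathbf YV)_k\rangle+\vartheta W_k(\mathbf YW)_k\ge0.$$

So the smallest $\mu_k$ is nonnegative.

Let $\varrho$ be the spectral radius of $\mathbf{ZD}$, and assume $W(0)\ne0$. If $\varrho>1/\vartheta$, then $\vartheta\mathbf D-\mathbf Y$ has a positive eigenvalue with a positive eigenvector $u$. Then $u^{\mathsf T}W(t)$ would eventually grow exponentially, which contradicts convergence. Hence $\varrho\le1/\vartheta$.

Hopf's inequality [19] states that every eigenvalue of $\mathbf{ZD}$ other than its Perron root has modulus at most $\varrho\,(Z_{\max}-Z_{\min})/(Z_{\max}+Z_{\min})$. By (28), this bound is less than one.

If $V\ne0$, the eigenvalue $1$ is therefore the Perron root. It follows that $W=0$, and that $V$ is positive up to a common phase. There is only one such positive vector. Otherwise, take two solutions $V$ and $V'$ with $b=\max_kV_k/V_k'>1$. At a maximizing index, $(\mathbf Y(bV'-V))_k\le0$, which means $\mu_k'\le\mu_k$. This contradicts $V_k>V_k'$.

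If $V=0$, the equilibrium is linearly unstable in $V$. For $W\ne0$, this follows from $\varrho\ge1/\vartheta>1$. For $W=0$, it follows from $\alpha>\lambda_{\min}(\mathbf Y)$. By the center-stable manifold theorem [21] and a countable covering, these equilibria together attract only a null set. ∎

Condition (28) does not involve the voltage gain. Every connected resistive network with a load satisfies it for some $\vartheta<1$.

As an illustration, take a ring with an even number $n$ of DERs, unit line conductances, and a load conductance $G$ at every bus. Let $2\cosh\eta=2+G$, so that $\eta\le\sqrt G$. At distance $d$, the entries of $\mathbf Z$ are proportional to $\cosh(\eta(n/2-d))$. Condition (28) becomes $\tanh^2(n\eta/4)<\vartheta$.

With $\vartheta=0.99$, this holds for $n=100$ and $G=0.01$, for every $\alpha>G$. The algebraic connectivity of this ring is about $0.004$, which is less than the load per bus.

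## 7 Conclusion

Smooth, angle-symmetric droop controls that are exponentially stable in isolation cannot guarantee almost global convergence on every topology, even at zero load. We have given a controller that does so for balanced four-wire microgrids with ideal voltage sources, time constants below a known bound, and sufficiently light loads, at least one of which is grounded. The proof combines passivity of the lines with conservation of a nonnegative zero-sequence charge, and it needs no condition on the gains. We do not know whether a deterministic, angle-symmetric control can achieve the same on three wires. The optimal dependence of the admissible load on the network size is also open.
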